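\documentclass[conference,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Storage, Computation, and Communication: A Short Proof of the
Optimal Tradeoff in Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study MapReduce systems with many files, in which the nodes share an
error-free broadcast link and the intermediate values may take arbitrary
values. Yan, Yang, and Wigger determined the least communication load
of such a system for all storage and computation budgets. We give a
short, self-contained proof of their theorem. The induction over subsets
of nodes that underlies their converse is replaced by two applications
of the chain rule and the fact that a given one of $j$ nodes comes first
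in a random order with probability $1/j$.
\end{abstract}

\section{Introduction}

In the MapReduce framework \cite{MapReduce}, $K$ nodes evaluate
functions of $N$ files $w_1,\dots,w_N$. The function assigned to node
$q$ has the form
\begin{equation}\label{eqn:phi}
\phi_q(w_1,\dots,w_N)=h_q(v_{q,1},\dots,v_{q,N}),
\end{equation}
where the \emph{intermediate value} (IVA) $v_{q,n}$ depends on $w_n$
alone. The nodes first compute IVAs from the files they store
(\emph{map}), then exchange messages until each has the IVAs it needs
(\emph{shuffle}), and finally apply the functions $h_q$ (\emph{reduce}).

Li \emph{et al.} \cite{Li} showed that replicating files allows coding
in the shuffle phase, and found the optimal tradeoff between storage and
communication. Ezzeldin \emph{et al.} \cite{Ezzeldin} reduced the
computation in their scheme by skipping unused IVAs. Yan, Yang, and
Wigger treated storage and computation as separate budgets, and
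determined the optimal communication load through a scheme \cite{D3C}
and a matching converse \cite{YYW}.

The difficult part of that result is one inequality: an IVA that is
computed by $j$ nodes, but not by the node that needs it, costs at least
a fraction $1/j$ of its length. The proof in \cite{YYW}, following
\cite{Li}, strengthens this to a conditional entropy bound for every
subset of the nodes. It then inducts on the size of the subset, and
tracks how the IVA counts change when a node is removed. Krishnan
\emph{et al.} \cite{Umbrella} extended the inequality to general data
exchange, again by such an induction.

For a single sender there is a more direct method. One applies the
acyclic bound of index coding \cite{BBJK} along an order of the
receivers, and averages over the orders \cite{Wan,Yu}. Yapar
\emph{et al.} \cite{Yapar} and Ibrahim \emph{et al.} \cite{Ibrahim}
applied this method sender by sender in device-to-device caching, and
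their arguments are the closest to ours. Both split the requested data
into pieces assigned to individual senders. In \cite{Yapar} the
splitting comes from the assumption of \emph{one-shot delivery}, under
which each bit is decoded from one sender's signal. General codes need
not have this property: if one node sends $a\oplus b$ and another sends
$b$, neither signal alone reveals $a$.

In this paper we split the \emph{information} among the senders instead.
Each sender is credited with what its signal adds to the signals of the
lower-numbered senders. These credits add up exactly for every code, and
averaging over orders then gives the inequality directly, with no
induction and no bounds for subsystems. To our knowledge this proof is
new. The theorem and the inequality are not, and the remaining steps are
short versions of known arguments, credited where they occur. We use no
outside result beyond the basic properties of entropy and Jensen's
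inequality.

\emph{Notations:} We write $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$,
and $X_{\mathcal{A}}=(X_k)_{k\in\mathcal{A}}$. The symbol $\oplus$
denotes bitwise XOR. Entropies are in bits.

\section{System Model}\label{sec:model}

We use the model of \cite{YYW}. There are $K\geq2$ nodes and $N$ files,
and each of the $NK$ IVAs in \eqref{eqn:phi} has $T\geq1$ bits. Node $q$
needs $\mathcal{V}_q\triangleq\{v_{q,n}:n\in[N]\}$. A \emph{procedure}
has three phases.

1) \textbf{Map Phase:} Node $k$ stores a set $\mathcal{M}_k$ of files
and computes a set $\mathcal{C}_k$ of IVAs. It can compute $v_{q,n}$
only if $w_n\in\mathcal{M}_k$.

2) \textbf{Shuffle Phase:} Node $k$ broadcasts a signal $X_k$ of $l_k$
bits, which is a function of $\mathcal{C}_k$. The broadcast is
error-free.

3) \textbf{Reduce Phase:} Node $q$ recovers $\mathcal{V}_q$ from
$X_{[K]}$ and $\mathcal{C}_q$, and applies $h_q$.

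The assignments and the signal lengths are fixed in advance, and recovery
must succeed for all values of the IVAs. In the converse we may
therefore take the IVAs to be independent and uniform, as the converses
in \cite{Li,YYW} do. Some such convention is necessary, since constant
IVAs would require no communication.

\begin{definition}
The \emph{storage space}, \emph{computation load}, and
\emph{communication load} of a procedure are, respectively,
\[
\frac{\sum_k|\mathcal{M}_k|}{N},\qquad
\frac{\sum_k|\mathcal{C}_k|}{NK},\qquad
\frac{\sum_k l_k}{NKT}.
\]
\end{definition}

\begin{definition}\label{def:ach}
A triple $(r,c,L)$ is \emph{achievable} if, for every $\epsilon>0$ and
all large enough $N$, some procedure keeps these three quantities at
most $r+\epsilon$, $c+\epsilon$, and $L+\epsilon$. The infimum of the
$L$ for which $(r,c,L)$ is achievable is denoted by $L^*(r,c)$.
\end{definition}

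As in \cite{YYW}, the range of interest is $1\leq c\leq r<K$.

\section{Main Result}\label{sec:result}

For $r\in[1,K)$, let
\begin{align*}
g_r&\triangleq\lfloor r\rfloor+
 \frac{(r-\lfloor r\rfloor)(K-\lceil r\rceil)}{K-r},\\
c^*(r)&\triangleq\frac rK+\Big(1-\frac rK\Big)g_r,\\
L^*(r)&\triangleq
 \frac{\lfloor r\rfloor+\lceil r\rceil-r}{\lfloor r\rfloor\lceil r\rceil}
 -\frac1K.
\end{align*}

\begin{theorem}[Yan, Yang, and Wigger \cite{YYW}]\label{thm:main}
In the model of Section~\ref{sec:model}, the following hold for every
$r\in[1,K)$.
\begin{enumerate}
\item If $c=\frac rK+(1-\frac rK)g$ with
$g\in\{1,\dots,\lfloor r\rfloor\}$, then
\[
L^*(r,c)=\frac{(1-r/K)^2}{c-r/K}.
\]
\item On $1\leq c\leq c^*(r)$, the function $L^*(r,\cdot)$ is the lower
convex envelope of the points in 1) together with $(c^*(r),L^*(r))$.
\item On $c^*(r)\leq c\leq r$, we have $L^*(r,c)=L^*(r)$.
\end{enumerate}
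\end{theorem}

\begin{IEEEproof}
Let $f$ be the function on $[1,\infty)$ that equals $1/j$ at each integer
$j$ and is affine between consecutive integers. It is convex and
decreasing, and $L^*(r)=f(r)-1/K$. Put
\[
\rho\triangleq1-\frac rK,\qquad
\gamma\triangleq\frac{c-r/K}{\rho}=1+\frac{c-1}{\rho}.
\]
Section~\ref{sec:converse} proves that
\begin{equation}\label{eqn:converse}
L^*(r,c)\geq\max\{\rho f(\gamma),\,L^*(r)\}.
\end{equation}
Section~\ref{sec:ach} proves that every convex combination of the points
in 2) is achievable with storage space $r$, and that
\begin{equation}\label{eqn:gr}
\lfloor r\rfloor\leq g_r\leq\lfloor r\rfloor+1,\qquad
\rho f(g_r)=L^*(r).
\end{equation}
The points in 2) thus lie on the graph of $c\mapsto\rho f(\gamma)$, at
$\gamma=1,\dots,\lfloor r\rfloor,g_r$. This function is convex and is
affine between neighboring points, so it is their lower convex envelope.
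This gives 1) and 2). A procedure that meets the budget $c^*(r)$ meets
every larger one, which with \eqref{eqn:converse} gives 3).
\end{IEEEproof}

\section{Converse}\label{sec:converse}

Fix a procedure. Let $\mathcal{S}_{q,n}$ be the set of nodes that compute
$v_{q,n}$, and let $j_{q,n}\triangleq|\mathcal{S}_{q,n}|$. An IVA that no
node computes cannot be recovered, so $j_{q,n}\geq1$. Call $v_{q,n}$
\emph{missing} if $q\notin\mathcal{S}_{q,n}$, and let $\mathcal{D}$ be
the set of index pairs $(q,n)$ of the missing IVAs.

\subsection{Auxiliary Lemma}

The following is the inequality of \cite{Li,YYW} described in the
introduction. We prove it in Section~\ref{sec:lemma}.

\begin{lemma}\label{lem:key}
Every procedure satisfies
\[
\sum_{k=1}^K l_k\geq T\sum_{(q,n)\in\mathcal{D}}\frac1{j_{q,n}}.
\]
\end{lemma}

\subsection{Proof of the Converse to Theorem~\ref{thm:main}}

Suppose that the procedure has storage space at most $r<K$, computation
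load at most $c$, and communication load $L$. We combine
Lemma~\ref{lem:key} with the counting arguments of \cite{YYW} and
\cite{Li}, in this order.

Node $q$ computes at most $|\mathcal{M}_q|$ of its own IVAs, so
$|\mathcal{D}|\geq\rho NK$. Each IVA is computed at least once, so
$\sum_{\mathcal{D}}(j_{q,n}-1)\leq(c-1)NK$. The mean of $j_{q,n}$ over
$\mathcal{D}$ is therefore at most $1+(c-1)/\rho=\gamma$. By
Lemma~\ref{lem:key} and Jensen's inequality,
\[
L\geq\frac1{NK}\sum_{(q,n)\in\mathcal{D}}f(j_{q,n})
\geq\frac{|\mathcal{D}|}{NK}f(\gamma)\geq\rho f(\gamma).
\]

Next, let $m_n\geq1$ be the number of nodes that store $w_n$. The mean of
$m_n$ is at most $r$. For each of the other $K-m_n$ nodes $q$, the IVA
$v_{q,n}$ is missing and $j_{q,n}\leq m_n$. The same two tools give
\[
L\geq\frac1{NK}\sum_{n=1}^N\frac{K-m_n}{m_n}\geq f(r)-\frac1K.
\]
Both bounds are continuous in $(r,c)$. Letting $\epsilon\to0$ in
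Definition~\ref{def:ach} yields \eqref{eqn:converse}.

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:lemma}

Let $Y_p\triangleq(\mathcal{C}_p,\mathcal{V}_p)$. For a sender $k$, a
receiver $q$, and a set $\mathcal{P}\subseteq[K]\setminus\{q\}$, define
\[
I_k(q,\mathcal{P})\triangleq
I(X_k;\mathcal{V}_q\mid X_{[k-1]},\mathcal{C}_q,Y_{\mathcal{P}}).
\]

\emph{1) Sum over the senders.} By the chain rule, and because node $q$
recovers $\mathcal{V}_q$,
\begin{align}
\sum_{k=1}^K I_k(q,\mathcal{P})
&=I(X_{[K]};\mathcal{V}_q\mid\mathcal{C}_q,Y_{\mathcal{P}})
 =H(\mathcal{V}_q\mid\mathcal{C}_q,Y_{\mathcal{P}})\notag\\
&=T\,\big|\{n:\mathcal{S}_{q,n}\cap(\mathcal{P}\cup\{q\})=\emptyset\}\big|.
\label{eqn:senders}
\end{align}
The last step holds because the IVAs are independent and uniform, and
$v_{q,n}$ occurs in $(\mathcal{C}_q,Y_{\mathcal{P}})$ exactly when some
node of $\mathcal{P}\cup\{q\}$ computes it.

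\emph{2) Sum over the receivers.} Fix $k$ and an order of the other
$K-1$ nodes. Let $\mathcal{P}_q$ be the set of nodes that precede $q$.
Then
\begin{equation}\label{eqn:receivers}
l_k\geq I(X_k;Y_{[K]\setminus\{k\}}\mid X_{[k-1]})
\geq\sum_{q\neq k}I_k(q,\mathcal{P}_q).
\end{equation}
For the second inequality, expand by the chain rule along the order,
taking $\mathcal{C}_q$ just before $\mathcal{V}_q$, and drop the terms
for the $\mathcal{C}_q$.

\emph{3) Average over the orders.} Choose the order uniformly at random.
If $k\notin\mathcal{P}\cup\{q\}$, then by symmetry the probability that
$\mathcal{P}_q=\mathcal{P}$ is a number $\alpha_{|\mathcal{P}|}$ that
depends only on $|\mathcal{P}|$ and $K$.\footnote{Its value,
$\alpha_i=i!\,(K-2-i)!/(K-1)!$, is not needed. These are the weights of
the Shapley value \cite{Shapley} for $K-1$ players.} If
$k\in\mathcal{P}\cup\{q\}$, then $I_k(q,\mathcal{P})=0$, because $X_k$ is
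a function of $\mathcal{C}_k$. So the average of \eqref{eqn:receivers}
can be written as
\[
l_k\geq\sum_{q,\mathcal{P}}\alpha_{|\mathcal{P}|}\,I_k(q,\mathcal{P}),
\]
where the sum runs over \emph{all} pairs with $q\notin\mathcal{P}$ and
$|\mathcal{P}|\leq K-2$. Neither the range nor the weights depend on
$k$. We can therefore add over $k$ and use \eqref{eqn:senders}:
\[
\sum_{k=1}^K l_k\geq T\sum_{(q,n)\in\mathcal{D}}\;
\sum_{\mathcal{P}\subseteq[K]\setminus(\mathcal{S}_{q,n}\cup\{q\})}
\alpha_{|\mathcal{P}|}.
\]
To evaluate the inner sum, pick any $k\in\mathcal{S}_{q,n}$. The sum is
the probability that, in a random order of $[K]\setminus\{k\}$, node $q$
comes first among the $j_{q,n}$ nodes of
$\{q\}\cup(\mathcal{S}_{q,n}\setminus\{k\})$. This probability is
$1/j_{q,n}$, which proves the lemma.\hfill\IEEEQED

\begin{remark}
The proof also covers interactive shuffling with a fixed schedule and
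fixed signal lengths, where each signal may depend on all earlier ones.
Index the signals by time, and for each signal order the nodes other
than its sender. The required terms still vanish, since the earlier
signals are in the conditioning. Hence such interaction does not change
Theorem~\ref{thm:main}.
\end{remark}

\section{Achievability}\label{sec:ach}

As noted in \cite[Remark~1]{YYW}, it suffices to mix the schemes of
\cite{Li,Ezzeldin}. We describe them with a designated sender for each
file, as is done for subpackets in \cite{Ji}, so that no IVA has to be
split.

\subsection{Corner Points}

Fix $g\in[K]$. A \emph{block of type $g$} has one file for each pair
$(k,\mathcal{U})$ with $k\in[K]$, $\mathcal{U}\subseteq[K]\setminus\{k\}$,
and $|\mathcal{U}|=g-1$. This file is stored at the $g$ nodes of
$\mathcal{U}\cup\{k\}$. Each of them computes from it its own IVA and the
IVAs of the $K-g$ nodes that do not store it. For every $g$-element set
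$\mathcal{R}\subseteq[K]\setminus\{k\}$, node $k$ broadcasts
\[
\bigoplus_{q\in\mathcal{R}}v_{q,(k,\mathcal{R}\setminus\{q\})}.
\]
Node $k$ has computed all the terms. Each $q\in\mathcal{R}$ has computed
all the terms but its own, and so recovers that one. Every missing IVA
occurs in exactly one sum, and every sum has $g$ terms. The three costs
of the block are thus
\[
Q_g\triangleq\bigg(g,\;\;\frac gK+\Big(1-\frac gK\Big)g,\;\;
\frac1g\Big(1-\frac gK\Big)\bigg).
\]

\subsection{Mixtures}

Every convex combination $\sum_g p_gQ_g$ is achievable. Indeed, for each
$g$, fill as many blocks of type $g$ as possible from
$\lfloor p_gN\rfloor$ files. The number of files left over is bounded
independently of $N$. Store these at all nodes and let each node compute
its own IVAs, at an extra cost of $O(1/N)$.

Consider a mixture with storage space $\sum_g p_gg=r$, and put
$\beta_g\triangleq p_g(1-g/K)/\rho$. The $\beta_g$ sum to one, and the
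formula for $Q_g$ gives
\begin{equation}\label{eqn:mix}
\gamma=\sum_g\beta_g\,g,\qquad L=\rho\sum_g\beta_g f(g).
\end{equation}

For an integer $g\leq r$, mix $Q_g$ and $Q_K$ so that the storage space
is $r$. Since $\beta_K=0$, we get $\gamma=g$ and $L=\rho/g$. These are
the points in part 1) of Theorem~\ref{thm:main}.

Finally, let $m=\lfloor r\rfloor$, and mix $Q_m$ and $Q_{m+1}$ with
$p_{m+1}=r-m$. Then $\gamma=m+\beta_{m+1}=g_r$, so $g_r\in[m,m+1]$ and
$c=c^*(r)$. Since $f$ is affine on $[m,m+1]$, \eqref{eqn:mix} gives
$L=\rho f(g_r)$. For the same reason,
\[
L=\sum_g p_g\Big(\frac1g-\frac1K\Big)=f(r)-\frac1K=L^*(r).
\]
This proves \eqref{eqn:gr}. All the points in part 2) are now mixtures
with storage space $r$, and so are their convex combinations.

\section{Conclusion}

We gave a self-contained proof of the full
storage-computation-communication tradeoff of \cite{YYW}, in the same
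model. Its converse needs only one conditional mutual information, summed
once over the senders and once over the receivers. The cost $1/j$ of an
IVA appears as the probability that, with one of its $j$ holders set
aside, its receiver precedes the others.

\end{document}
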